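# The Cost of Continuous Delay-Compensation Gains for Hyperbolic PIDE–ODE Systems with a Long Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract—** For a first-order hyperbolic PIDE–ODE cascade whose input delay $D$ exceeds the transport time $1/\lambda$, the backstepping gain on past inputs jumps by the boundary value $m(1)$ of the recirculation coefficient. This paper determines the cost of removing the jump, assuming that $m(1)\neq0$ and that the reduced ODE pair is controllable. Let $\mathcal E(\omega)$ be the infimum of the squared $H^1$ norm of the past-input gain over all bounded linear state feedbacks with decay rate $\omega$. We prove that

$$\mathcal E(\omega)\sim\frac{|m(1)|^3}{3\pi(\lfloor D\lambda\rfloor+1)}\,e^{\omega/\lambda},\qquad\omega\to\infty,$$

if and only if $D\lambda$ is not an even integer. In that case, all asymptotically optimal gains smooth the jump with the same Fejér kernel. At even integers the exponential order is unchanged, and we bound the constant from both sides. The integer part comes from a sharp inequality for zero-free functions with a spectral gap.

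**Index Terms—** Backstepping, discontinuous kernels, input delay, hyperbolic PIDE–ODE system, rapid stabilization, lacunary polynomials.

## I. Introduction

Transport processes with recirculation are often modeled by first-order hyperbolic partial integro-differential equations (PIDEs). Backstepping stabilizes such equations [2]. It also compensates for input delays through an integral of past inputs, as in finite spectrum assignment [3].

The kernels of these designs need not be continuous. Some works require the recirculation coefficient to vanish at an endpoint [4], [5]. Cao, Xu, and Liu [1] dispense with this requirement for PIDE–ODE cascades with distributed interconnection. They compute the kernel jumps and show that the target system is unaffected. Their result permits a discontinuous gain, but it does not say what is lost if the designer insists on a continuous one.

Several lines of work are related. Filtered implementations of delay compensators and hyperbolic controllers are analyzed in [6], [7], and stability under approximation of backstepping gains is proved in [8]. These results start from a given nominal controller. For rapid stabilization, [9] gives quantitative estimates for Fredholm backstepping, and [10] studies the least transient prefactor over all feedbacks. To our knowledge, the least Sobolev norm of a delay-compensation gain has not been studied. A lower bound must cover feedbacks far from the backstepping law, where perturbation arguments do not apply.

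This paper makes two contributions.

First, for $D\lambda>1$, $m(1)\ne0$, and a controllable reduced pair, we establish the law stated in the abstract. Its constant does not depend on the ODE, the interconnection, or the integral term of the PIDE. The lower bound places no restriction on the size of the gains on the ODE and PIDE states. The upper bound comes from an explicit controller.

Second, we prove a sharp Schwarz-type inequality for zero-free functions with a spectral gap. For a polynomial $1+c_jz^j+\dots+c_dz^d$ without zeros in the open unit disk, it gives $|c_j|\le\lfloor d/j\rfloor$. The standard bound is $d/j$; see Qazi [11], and [12] for related estimates. We have not found the sharper form in the literature.

Section II states the problem, and Section III contains the results. Section IV evaluates them for the example of [1], and Section V concludes. The longer proofs are in the appendix.

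**Notation.** Functions on an interval are extended by zero, and $\hat p(s)=\int p(\tau)e^{-s\tau}d\tau$. For $p\in L^2(\mathbb R)$, $\hat p(i\eta)$ is the Fourier transform. Convolution is denoted by $*$, the indicator of $\{\tau>h\}$ by $\mathbf 1_h$, and $\|k\|_{H^1}^2=\|k\|_{L^2}^2+\|k'\|_{L^2}^2$. In complex-analytic arguments, $z=x+iy$.

## II. Problem Formulation

Consider the plant of [1]:

$$\begin{aligned}\dot X(t)&=AX(t)+\int_0^1\mathcal B(x)u(x,t)\,dx,\\ u_t(x,t)&=\lambda u_x(x,t)+m(x)u(0,t)+\int_0^xf(x,y)u(y,t)\,dy,\\ u(1,t)&=U(t-D).\end{aligned}\tag{1}$$

Here $X\in\mathbb R^n$, $\lambda>0$, $\mathcal B$ is continuous, and $m,f$ are $C^1$. With $v(x,t)=U(t-D(1-x))$, the state is $(X,u,v)\in\mathcal H=\mathbb R^n\times L^2(0,1)^2$. Every bounded linear state feedback has the form

$$U(t)=k_XX(t)+\int_0^1k_u(y)u(y,t)\,dy+\int_0^Dk(\tau)U(t-\tau)\,d\tau,\tag{2}$$

with real square-integrable $k_u$ and $k$. We call $k$ the *history gain*. The feedback *achieves rate* $\omega$ if, for some $M$, all solutions satisfy

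$$\|(X,u,v)(t)\|_{\mathcal H}\le Me^{-\omega t}\|(X,u,v)(0)\|_{\mathcal H}.$$

The constant $M$ may depend on the feedback. Our object of study is

$$\mathcal E(\omega)=\inf\big\{\|k\|^2_{H^1(0,D)}:\ (2)\text{ achieves rate }\omega\big\}.$$

By [1, Theorem 1], the problem

$$\lambda g'(x)=\mathcal B(x)-Ag(x)+\int_x^1g(y)f(y,x)\,dy,\qquad g(1)=0,$$

has a unique solution. Put $B=\int_0^1g(x)m(x)\,dx-\lambda g(0)$ and

$$a=D\lambda,\quad h=1/\lambda,\quad T=D+h,\quad J=m(1),\quad N=\lfloor T/h\rfloor=\lfloor a\rfloor+1,\quad R=e^{h\omega}.$$

**Assumption 1.** The pair $(A,B)$ is controllable, $a>1$, and $J\ne0$.

**Remark 1.** Controllability is needed for arbitrarily large rates. The other two conditions say exactly that the history gain of [1] has an interior jump.

## III. Main Results

We first describe all feedbacks through their characteristic functions. We then state the gap inequality, construct continuous gains, and prove their optimality.

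### A. Reduction to a Characteristic Function

We use the following facts from [1, Theorem 2, Lemma 1, and Section III-C]. For each $K$ with $A+BK$ Hurwitz, there is a bounded and boundedly invertible transformation

$$\begin{aligned}Z&=X+\textstyle\int_0^1g(y)u(y)\,dy,\\ \alpha(x)&=u(x)-\textstyle\int_0^xK^{11}(x,y)u(y)\,dy-\gamma(x)Z,\\ \beta(x)&=v(x)-\textstyle\int_0^1K^{21}(x,y)u(y)\,dy-\int_0^xK^{22}(x,y)v(y)\,dy-\delta(x)Z\end{aligned}$$

that maps (1) to

$$\dot Z=(A+BK)Z+B\alpha(0),\quad\alpha_t=\lambda\alpha_x,\quad D\beta_t=\beta_x,\quad\alpha(1)=\beta(0),\quad\beta(1)=U-U_K.$$

Here $U_K$ is the backstepping feedback. The choice of $U$ enters the derivation in [1] only through the last equation.

Moreover, $K^{22}(x,y)=Dk_0(D(x-y))$, where $k_0$ is the history gain of $U_K$. It is piecewise $C^1$ and has a single jump, equal to $J$, at $\tau=h$. The kernels are the unique solution of linear equations in which $K$ appears only through $\gamma(0)=K$. They are therefore affine in $K$, and

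$$\|k_0-J\mathbf 1_h\|_{W^{1,\infty}(0,D)}\le C(1+\|K\|).\tag{3}$$

Set $\zeta(\tau)=\beta(1-\tau/D)$ on $(0,D)$ and $\zeta(\tau)=\alpha(1-\lambda(\tau-D))$ on $(D,T)$. Let $P(s)=\det(sI-A-BK)$.

**Lemma 1.** *The feedbacks (2) correspond bijectively to the pairs $(L,p)\in\mathbb R^{1\times n}\times L^2(0,T)$, and the closed loop is equivalent to*

$$\dot Z=(A+BK)Z+B\zeta(T,t),\qquad\zeta_t=-\zeta_\tau,\qquad\zeta(0,t)=LZ+\int_0^Tp\zeta\,d\tau.\tag{4}$$

*The history gain is*

$$k=k_0+p-k_0*p\quad\text{on }(0,D).\tag{5}$$

*If rate $\omega$ is achieved, then the entire function*

$$\chi(s)=P(s)\big[1-\hat p(s)-e^{-Ts}L(sI-A-BK)^{-1}B\big]$$

*has no zeros in $\operatorname{Re}s>-\omega$.*

*Proof.* The difference $U-U_K$ ranges over all bounded functionals of $(Z,\zeta)$, which gives (4). Integration along characteristics reduces (4) to a linear Volterra equation, so it is well posed.

The variables $Z$ and $\alpha$ do not involve $v$. For $\tau<D$, the part of $\zeta(\tau,t)$ that involves $v$ is

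$$U(t-\tau)-\int_\tau^Dk_0(\sigma-\tau)U(t-\sigma)\,d\sigma.$$

Fubini's theorem yields (5). Finally, $\chi(s)=0$ exactly when (4) has a nonzero complex solution $e^{st}(Z_0,\zeta_0e^{-s\tau})$. ∎

**Remark 2.** Every feedback (2) with finitely many closed-loop eigenvalues has the same jump as $k_0$. Indeed, $\chi/P\to1$ on the positive real axis, so Hadamard's theorem makes $\chi$ a polynomial. Then $1-\chi/P$ is rational and strictly proper, $p$ is smooth on $(0,T)$, and $k-k_0$ is continuous by (5).

### B. A Sharp Inequality for Functions with a Spectral Gap

**Theorem 1.** *Let $0<h\le T$, $N=\lfloor T/h\rfloor$, and $\varepsilon_0=(N+1)h-T$. Let $F$ be entire, with no zeros in $x>0$, and suppose that*

$$|F(z)-1|\le Me^{-hx}\quad(x\ge0),\qquad|F(z)|\le Me^{-Tx}\quad(x\le0).\tag{6}$$

*Then there is $C=C(M,h,T)$ such that*

$$|F(z)-1|\le(N+Ce^{-\varepsilon_0x})\,e^{-hx},\qquad x\ge0.$$

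*Proof.* The proof is given in Appendix A. ∎

The function $(1+e^{-hz})^N$ shows that $N$ cannot be lowered.

**Corollary 1.** *If $1\le j\le d$ and $1+c_jz^j+\dots+c_dz^d$ has no zeros in $|z|<1$, then $|c_j|\le\lfloor d/j\rfloor$. The bound is attained by $(1+z^j)^{\lfloor d/j\rfloor}$.*

*Proof.* Substitute $e^{-z}$ for $z$, apply Theorem 1 with $h=j$ and $T=d$, and let $x\to\infty$. ∎

### C. Controller Design with a Continuous History Gain

For $\nu>0$, define the scaled Fejér kernel

$$\mathcal F_\nu(\theta)=\frac{\nu\operatorname{sgn}J}{\pi}\,\frac{1-\cos(J\theta/\nu)}{\theta^2}.$$

It satisfies

$$\hat{\mathcal F}_\nu(i\eta)=J\Big(1-\frac{\nu|\eta|}{|J|}\Big)_+,\qquad\|\mathcal F_\nu\|_{L^2}^2=\frac{|J|^3}{3\pi\nu}.\tag{7}$$

**Theorem 2.** *Let Assumption 1 hold. Put $N_1=N-1$ if $a$ is an even integer, and $N_1=N$ otherwise. Then*

$$\limsup_{\omega\to\infty}R^{-1}\mathcal E(\omega)\le\frac{|J|^3}{3\pi N_1}.$$

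*Proof.* Fix $0<\nu<N_1$ and $\varepsilon>0$. The function

$$\phi_0(\theta)=\int_{-\infty}^\theta\mathcal F_\nu(\sigma)\,d\sigma-J\mathbf 1_0(\theta)$$

is odd and square integrable, and $|\hat\phi_0(i\eta)|\le\nu$ by (7). Put $\phi(\theta)=(1-|\theta|/b)_+\phi_0(\theta)$.

The Fourier transform of the cutoff is nonnegative with integral $2\pi$, so $|\hat\phi(i\eta)|\le\nu$. The function $\phi$ jumps by $-J$ at zero. For large $b$, its derivative away from zero has squared $L^2$ norm at most $|J|^3/(3\pi\nu)+\varepsilon$. Fix such a $b$.

Let $p_1(\tau)=\phi(R(\tau-h))$ and $w=e^{-h(s+\omega)}$. Uniformly in $\operatorname{Re}s\ge-\omega$,

$$\hat p_1(s)=w\,\hat\phi(s/R)=w\,\hat\phi(i\operatorname{Im}s/R)+o(1).\tag{8}$$

For $|\operatorname{Re}s|\le\omega$ this follows from $\omega/R\to0$. For $\operatorname{Re}s>\omega$, both terms tend to zero.

*Case 1: $a$ is not an odd integer.* Then $N_1h<T$. Define $p$ by

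$$1-\hat p=(1-\hat p_1/N_1)^{N_1}.\tag{9}$$

For large $\omega$, $p$ is supported in $(0,T)$. By (8), $1-\hat p$ is bounded away from zero in $\operatorname{Re}s\ge-\omega$.

*Case 2: $a$ is an odd integer.* Then $T=Nh$ and $N$ is even. Choose $r\in(0,1)$ with $2\nu/N<1+r$. For real $\beta$ with $|\beta|<1+r$, the polynomial $1-i\beta w-rw^2$ has no zeros in $|w|\le1$. This is the stability test for a real quadratic in the variable $iw$.

Let $\vartheta\ge0$ be smooth, with integral one and support in $[-d,0]$. For small $d$,

$$1-\tfrac2N\hat\phi(i\eta)w-r\hat\vartheta(i\eta)w^2$$

is bounded away from zero for $\eta\in\mathbb R$ and $|w|\le1$. For large $|\eta|$, this holds because $\hat\phi(i\eta)\to0$ and $|\hat\vartheta(i\eta)|\le1$. For the remaining $\eta$, it holds because $\hat\phi(i\eta)$ is imaginary and $\hat\vartheta\to1$ locally uniformly as $d\to0$.

Put $p_2(\tau)=rR^{-1}\vartheta(R(\tau-2h))$, so that $\hat p_2=rw^2\hat\vartheta(s/R)$, and define

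$$1-\hat p=\big(1-\tfrac2N\hat p_1-\hat p_2\big)^{N/2}.\tag{10}$$

For large $\omega$, both $p_1$ and $p_2$ are supported in $(0,2h]$, so $p$ is supported in $(0,T]$. By (8) and its analogue for $p_2$, $1-\hat p$ is again bounded away from zero in $\operatorname{Re}s\ge-\omega$.

*Decay rate.* In both cases, take $L=0$ and place all eigenvalues of $A+BK$ at $-\omega-1$. Ackermann's formula gives $\|K\|=O(\omega^n)$.

The signal $W=\zeta(0,\cdot)$ satisfies $W=p*W+W_0$, where $W_0$ is supported in $[0,T]$ and $|W_0|\le\|p\|_{L^2}\|\zeta(\cdot,0)\|_{L^2}$. By the Paley–Wiener theorem, $\|e^{\omega t}W\|_{L^2(0,\infty)}$ is bounded by a multiple of the initial norm. Hence $\zeta$ and $Z$ decay at rate $\omega$.

*Cost.* Each of $p_1,p_2$ has bounded total variation, $L^1$ norm $O(R^{-1})$, and $L^2$ norm $O(R^{-1/2})$. Thus any convolution of two or more of them has $H^1$ norm $O(R^{-1/2})$, and so does $p_2$ itself. Expanding (9) or (10) gives $\|p-p_1\|_{H^1}=O(R^{-1/2})$.

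By (3), $\|k_0*p\|_{H^1(0,D)}=O(\omega^nR^{-1/2})$. The jumps of $k_0$ and $p_1$ cancel in (5), so $k\in H^1$ and

$$\|k\|_{H^1}\le R^{1/2}\Big(\frac{|J|^3}{3\pi\nu}+\varepsilon\Big)^{1/2}+O(\omega^n).$$

Let $\omega\to\infty$, and then let $\varepsilon\to0$ and $\nu\to N_1$. ∎

### D. Optimality Analysis

For $k\in H^1(0,D)$, rescale its slope around the jump location:

$$\rho^\omega(\theta)=R^{-1}k'(h+\theta/R),\qquad\|\rho^\omega\|^2_{L^2(\mathbb R)}=R^{-1}\|k'\|_{L^2(0,D)}^2.$$

**Lemma 2.** *Let Assumption 1 hold. Consider feedbacks achieving a sequence of rates $\omega\to\infty$, with $\|k\|_{H^1}^2=O(R)$ and $\rho^\omega\rightharpoonup\rho$ weakly in $L^2(\mathbb R)$. Then*

$$|\hat\rho(i\eta)-J|\le N|\eta|\quad\text{for almost every }\eta.\tag{11}$$

**Lemma 3.** *In the setting of Lemma 2, if $a$ is an even integer, then $\rho\ne\mathcal F_N$.*

The proofs are given in Appendices B and C. We can now state the main result.

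**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $D\lambda$ is not an even integer, then*

$$\lim_{\omega\to\infty}e^{-\omega/\lambda}\mathcal E(\omega)=\frac{|m(1)|^3}{3\pi(\lfloor D\lambda\rfloor+1)}.$$

*Moreover, for any feedbacks achieving rate $\omega$ with $\|k\|_{H^1}^2\sim\mathcal E(\omega)$, one has $\rho^\omega\to\mathcal F_N$ in $L^2(\mathbb R)$.*

*(ii) If $D\lambda$ is an even integer, then*

$$\frac{|m(1)|^3}{3\pi(D\lambda+1)}<\liminf_{\omega\to\infty}e^{-\omega/\lambda}\mathcal E(\omega)\le\limsup_{\omega\to\infty}e^{-\omega/\lambda}\mathcal E(\omega)\le\frac{|m(1)|^3}{3\pi D\lambda}.$$

*Proof.* The upper bounds are Theorem 2. Choose rates and feedbacks along which $R^{-1}\|k\|^2_{H^1}$ tends to $\ell=\liminf R^{-1}\mathcal E(\omega)$. Pass to a subsequence with $\rho^\omega\rightharpoonup\rho$.

By (7), $\hat{\mathcal F}_N(i\eta)$ is the unique point of least modulus in the disk (11). Plancherel's theorem gives

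$$\ell\ge\|\rho\|_{L^2}^2\ge\|\mathcal F_N\|_{L^2}^2,$$

and the second inequality is strict unless $\rho=\mathcal F_N$. With Lemma 3, this proves both lower bounds.

For asymptotically optimal feedbacks in case (i), the same argument shows that $\mathcal F_N$ is the only weak limit point of $\rho^\omega$. Since $\limsup\|\rho^\omega\|_{L^2}\le\|\mathcal F_N\|_{L^2}$, the convergence is strong. ∎

**Remark 3.** If $m(1)=0$ and $(A,B)$ is controllable, then (3) with $p=0$ and $L=0$ gives $\mathcal E(\omega)=O(\omega^{2n})$. For $a>1$, the kernel compatibility condition is therefore exactly what separates polynomial from exponential cost.

**Remark 4.** In case (i), the supremum of the rates achievable with $\|k\|^2_{H^1}\le E$ is

$$\lambda\ln\frac{3\pi NE}{|m(1)|^3}+o(1),\qquad E\to\infty.$$

This increases with the delay. A longer delay gives the feedback (2) a longer memory, which allows more factors in (9). No claim is made about the transient constant $M$.

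## IV. Example

The example in [1] has

$$A=\begin{bmatrix}0&-2\\2&0\end{bmatrix},\quad\mathcal B(x)=\begin{bmatrix}-x\\x\end{bmatrix},\quad\lambda=1,\quad m(x)=-3.75x,\quad f(x,y)=x+y.$$

The vector $B$ reported there is nonzero. Since $A$ has no real eigenvector, $(A,B)$ is controllable. The following rounded values come from Theorem 3, not from simulation.

| Delay | Limiting behavior of $e^{-\omega}\mathcal E(\omega)$ |
|---|---|
| $1<D<2$ | $2.798$ |
| $2<D<3$ | $1.865$ |
| $9\le D<10$ | $0.560$ |
| $D=10$ | between $0.508$ and $0.560$ |
| $10<D<11$ | $0.509$ |

The delay $D=10$ used in [1] falls under case (ii). For comparison, using a single factor in (9) gives the constant $5.595$ at every $D>1$.

## V. Conclusion

Under Assumption 1, removing the jump from the history gain costs a squared $H^1$ norm of exact order $e^{\omega/\lambda}$. Unless $D\lambda$ is an even integer, we have found both the leading constant and the optimal transition profile. At even integers the same formula fails, and the existence and value of the limit remain open. The case $D\lambda\le1$ and the joint optimization of smoothness and overshoot are not treated here.

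## VI. Appendix

We use two classical facts.

*Reflection inequality.* Let $E$ be entire of exponential type, without zeros in $x>0$. Suppose that $x^{-1}\ln|E(x)|\to0$ and $\limsup x^{-1}\ln|E(-x)|\le T$ as $x\to+\infty$. Then

$$|E(-\bar z)|\le e^{Tx}|E(z)|,\qquad\operatorname{Re}\frac{E'(z)}{E(z)}\ge-\frac T2\qquad(x>0).\tag{12}$$

The first inequality is [13, Theorem 7.8.1], applied to $e^{Tz/2}E$ after a rotation. The second follows by applying the first to translates of $E$ and differentiating.

*Rectangle estimate.* Let $E$ be analytic with $|E|\le M$ on $0<x\le x_1$, $|y|\le y_1$. If $|E|\le Me^{-\Lambda}$ on the side $x=x_1$, with $\Lambda\ge0$, the maximum principle gives

$$\ln\frac{|E(z)|}M\le-\Lambda\,\frac{\sinh(\pi x/2y_1)}{\sinh(\pi x_1/2y_1)}\cos\frac{\pi y}{2y_1}.\tag{13}$$

### A. Proof of Theorem 1

We combine $F$ with its reflection, as in the Schur–Cohn method. The comparison of arguments below was suggested by the Sturm–Hurwitz theorem on spectral gaps; see [14].

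For $|c|=1$, put $w=ce^{-hz}$ and

$$G(z)=F(z)-w^{N+2}\,\overline{F(-\bar z)}.$$

By (12), $|G-F|\le e^{-(h+\varepsilon_0)x}|F|$ for $x>0$. There, $G$ has no zeros and $|G|\le2M+2$. On $x=0$, the quotient $G/(1+w)^{N+2}$ is purely imaginary, since it equals $F/(1+w)^{N+2}$ minus its conjugate.

For $0<r<1$, define

$$\Psi=\log G-(N+2)\log(1+w)+\log\frac{1+rw}{1-rw},\qquad q=\frac{(1+w)^2}w,\qquad\Phi=q\Psi,$$

with all logarithms tending to zero as $x\to\infty$. Since $0<\varepsilon_0\le h$, there is $x_0=x_0(M,h,T)>0$ such that

$$\Phi(z)=\frac{F(z)-1}w-(N+2-2r)+O(e^{-\varepsilon_0x}),\qquad x\ge x_0,\tag{14}$$

uniformly in $y$, $c$, and $r$. We show that $\Phi$ takes no positive real value in $x>0$.

First, $\operatorname{Re}\Phi$ is bounded above. For $x\ge x_0$ this follows from (6) and (14). For $0<x\le x_0$, the last two terms of $\Psi$ are bounded after multiplication by $q$.

For the remaining term, $E=\ln(2M+2)-\log G$ has nonnegative real part. The Schwarz–Pick inequality gives $|E'|\le|E|/x$, and hence $|E|\le C/x$ for $x\le x_0$. Also $q(z)=q(iy)+O(x)$ with $q(iy)\ge0$. Thus $\operatorname{Re}(qE)\ge-C$, as required.

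Second, for each $\varepsilon>0$, the boundary values of $\Phi$ stay a distance $d>0$ from the ray $[\varepsilon,\infty)$. At a point $iy$, there are three possibilities.

- If $w=-1$, then $\Phi\to0$, because $\Psi$ has at most a logarithmic singularity.
- If $w\ne-1$ and $G=0$, then $\Phi\to\infty$.
- Otherwise $q=|1+w|^2>0$ and $|\operatorname{Im}\Psi|\ge\pi/2-2\arctan r>0$. Moreover, $\operatorname{Re}\Phi\le q\,(C-\frac{N+2}2\ln q)$. Hence $\operatorname{Re}\Phi\ge\varepsilon/2$ forces $q$, and therefore $|\operatorname{Im}\Phi|$, to exceed a positive constant independent of $y$.

Third, let $\mu(t)=\inf_{x>0}|\Phi(z)-t|$ for $t\ge\varepsilon$. This function is continuous and is positive for large $t$. If $\mu(t)>0$, then $1/(\Phi-t)$ is bounded and analytic, so the Phragmén–Lindelöf principle gives $\mu(t)\ge d$. By continuity, $\mu\ge d$ on all of $[\varepsilon,\infty)$. Since $\varepsilon$ is arbitrary, $\Phi$ omits $(0,\infty)$.

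Finally, fix $z$ with $x\ge x_0$ and let $c$ traverse the unit circle. Suppose that

$$e^{hx}|F(z)-1|>N+2-2r+Ce^{-\varepsilon_0x},$$

with $C$ from (14). Then the closed curve $c\mapsto\Phi(z)$ winds around the origin and meets $(0,\infty)$, which is impossible. Letting $r\to1$ proves the theorem for $x\ge x_0$. Enlarging $C$ covers $x\le x_0$. ∎

### B. Proof of Lemma 2

Apply Lemma 1 with one fixed $K$. Thin the sequence of rates so that its $j$th term is at least $j$. Constants are independent of $\omega$ unless stated otherwise.

*Step 1: The kernel on $(0,D)$.* Equation (5) and Gronwall's inequality give $\|p\|_{L^\infty(0,D)}\le CR^{1/2}$. Since $k_0$ has bounded variation,

$$p-k+J\mathbf 1_h\ \text{ is Lipschitz on }(0,D)\text{ with constant }CR^{1/2}.\tag{15}$$

In particular, $p$ has total variation $O(R^{1/2})$ there. The function $Q(s)=\int_0^Dp(\tau)e^{-s\tau}d\tau$ therefore satisfies

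$$|Q|+|Q'|\le\begin{cases}CR^{1/2}/|s|,&\operatorname{Re}s\ge0,\\ CR^{1/2}e^{D\omega},&\operatorname{Re}s\ge-\omega.\end{cases}\tag{16}$$

*Step 2: Elimination of the unconstrained gains.* By Lemma 1 and (12),

$$\Omega=\frac{\chi'}{T\chi+\chi'}$$

is analytic with $|\Omega|\le1$ in $\operatorname{Re}s>-\omega$. This is a half-plane version of the quotient behind the classical bound $d/j$. Put $\chi_0=P(1-Q)$ and $\chi_1=\chi_0-\chi$, and let

$$\Delta=\Omega\,(T\chi_0+\chi_0')-\chi_0'=\Omega\,(T\chi_1+\chi_1')-\chi_1'.$$

The second expression shows that $e^{Ds}\Delta/(s+2\omega)^n$ is bounded in $\operatorname{Re}s>-\omega$, with a bound that may depend on the feedback. The first expression and (16) bound its boundary values by $CR^{1/2}$. The Phragmén–Lindelöf principle gives

$$|\Delta(s)|\le CR^{1/2}|s+2\omega|^ne^{-D\operatorname{Re}s}.$$

Now let $\operatorname{Re}s\ge\omega$ and $|\operatorname{Im}s|\ge R^{3/4}$. In this region, $Q$ and $\chi_0'/\chi_0$ are $O(R^{-1/4})$. Also $\Delta/\chi_0=O(R^{1/2}e^{-D\operatorname{Re}s})$, which is $O(R^{-1/2})$ because $D>h$. Consequently $\Omega=O(R^{-1/4})$, and

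$$\frac{\chi'}\chi=T\,\frac{\chi_0'+\Delta}{T\chi_0-\Delta}=\frac{\chi_0'}{\chi_0}+O(R^{1/2}e^{-D\operatorname{Re}s}).$$

Integrate horizontally from $+\infty$, where $\chi/\chi_0\to1$. With $F=\chi/P$, we obtain in the same region

$$S:=F-1+Q=O(R^{1/2}e^{-D\operatorname{Re}s}).\tag{17}$$

*Step 3: A uniform bound.* For $|\xi|\ge2R^{3/4}$, apply (13) to $\Omega(-\omega+i\xi+z)$ with $M=1$, $x_1=y_1=2\omega$, and $\Lambda=h\omega/5$. On $y=0$ and $0<x\le2\omega$, this gives $|\Omega|\le e^{-c_0x}$ for a constant $c_0>0$. Hence $|\chi'/\chi|\le T/(e^{c_0x}-1)$.

Integrate this bound leftward from $x=2\omega$ to $x=1$, and use $\operatorname{Re}(\chi'/\chi)\ge-T/2$ for $x\le1$. Together with (16) and (17), this yields

$$|F(s)|\le C_0\qquad(\operatorname{Re}s\ge-\omega,\ |\operatorname{Im}s|\ge2R^{3/4}).\tag{18}$$

*Step 4: Limit functions have a spectral gap.* Let $s_\eta=-\omega+iR\eta$ with $\eta\ne0$. By (18) and (12), the functions $F(s_\eta+z)$ form a normal family on compact subsets of $\mathbb C$. Each subsequential limit $F_\infty$ is entire and is bounded by $C_0\max\{1,e^{-Tx}\}$.

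Fix $0<b<b'<h$. Take a smooth cutoff $\vartheta_b$ equal to one on $[0,b]$ and to zero beyond $b'$, and put $Q_b=\widehat{\vartheta_bp}$. By (15), $sQ_b-p(0)$ is the transform of a function on $(0,b')$ with $L^2$ norm $O(R^{1/2})$.

Let $I\subset\mathbb R\setminus\{0\}$ be compact. For $x\ge-1$ and $|y|\le\omega^3+1$, Plancherel's theorem gives

$$\int_I|Q_b(s_\eta+z)|^2d\eta\le C\big(R^{-1}+e^{-2(h-b')\omega}\big).$$

Let $M_\omega(\eta)$ be the maximum of $|Q_b(s_\eta+z)|$ on the rectangle $0\le x\le\omega^2$, $|y|\le\omega^3$. The mean value inequality on unit disks gives

$$\int_IM_\omega^2\,d\eta\le C\omega^5\big(R^{-1}+e^{-2(h-b')\omega}\big).$$

These bounds are summable along the sequence, so $M_\omega(\eta)\to0$ almost everywhere.

For such an $\eta$ and large $\omega$, the function $F-1+Q_b$ is bounded by $C_0+2$ on the rectangle. By (17), it is $O(R^{1/2}e^{-b(\omega^2-\omega)})$ on the right side. Apply (13) with $\Lambda=b\omega^2-O(\omega)$ and pass to the limit:

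$$|F_\infty(z)-1|\le(C_0+2)e^{-bx},\qquad x\ge0.$$

Let $b\uparrow h$ along a sequence. For almost every $\eta$, every limit $F_\infty$ then satisfies (6) with $M=C_0+2$. By Hurwitz's theorem it has no zeros in $x>0$.

Define $V(s)=e^{h(s+\omega)}(1-F(s))$. For each fixed $x>0$, Theorem 1 gives

$$\limsup_{\omega\to\infty}|V(s_\eta+x)|\le N+Ce^{-\varepsilon_0x}\quad\text{for almost every }\eta.\tag{19}$$

*Step 5: The weak limit of $V$.* We claim that, for $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and fixed $x>0$,

$$\int\psi(\eta)V(s_\eta+x)\,d\eta\longrightarrow\int\psi(\eta)\,\frac{\hat\rho(i\eta)-J}{i\eta}\,d\eta.\tag{20}$$

Write $V=e^{h(s+\omega)}Q-\tilde S$ with $\tilde S=e^{h(s+\omega)}S$, and set $H(\sigma)=\int\psi(\eta)\tilde S(\sigma+iR\eta)\,d\eta$. Analyticity and integration by parts give

$$H^{(j)}(\sigma)=(i/R)^j\int\psi^{(j)}(\eta)\,\tilde S(\sigma+iR\eta)\,d\eta.$$

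By (16)–(18), $|\tilde S|\le R^{C_1}$ in these integrals for all $\sigma\ge-\omega$. By (17) and $D>h$, we have $|\tilde S|\le R^{-1}$ at $\sigma=C_2\omega$ for a large constant $C_2$. Taylor's formula at $C_2\omega$, with remainder of order $j>C_1$, gives

$$H(-\omega+x)=O(R^{-1})+O(\omega^jR^{C_1-j})\to0.$$

The contribution of $Q$ to (20) is

$$\int_{-hR}^{(D-h)R}p(h+\theta/R)\,e^{(\omega-x)\theta/R}\,\hat\psi(i\theta)\,d\theta.$$

Since $|p|\le CR^{1/2}$ and $\hat\psi(i\theta)$ decays rapidly, replacing the exponential by one causes an error $O(\omega R^{-1/2})$. Since $\int\hat\psi(i\theta)\,d\theta=2\pi\psi(0)=0$, subtracting $p(h-)$ from $p$ causes an error $o(1)$. By (15) and weak convergence,

$$p(h+\theta/R)-p(h-)\to\int_0^\theta\rho(\sigma)\,d\sigma-J\mathbf 1_0(\theta),\qquad\theta\neq0.$$

The left side is bounded by $C(1+|\theta|)$, and the limit has distributional derivative $\rho-J\delta_0$. Dominated convergence proves (20).

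*Step 6: Conclusion.* By (18)–(20) and Fatou's lemma,

$$\Big|\int\psi(\eta)\,\frac{\hat\rho(i\eta)-J}{i\eta}\,d\eta\Big|\le(N+Ce^{-\varepsilon_0x})\|\psi\|_{L^1}.$$

Letting $x\to\infty$ gives (11). ∎

### C. Proof of Lemma 3

We keep the notation of Appendix B. Now $T=Nh$ with $N$ odd. Suppose that $\rho=\mathcal F_N$. On the intervals $I_\pm=\{0<\pm\eta<|J|/N\}$, the weak limit in (20) equals $N\kappa$, where $\kappa=\pm i\operatorname{sgn}J$.

First, we identify the limit functions. When extracting $F_\infty$, also let $e^{-ihR\eta}$ converge to some $c$, and put $w=ce^{-hz}$. Define $Y(s)=e^{h(s+\omega)}\Omega(s)$. For almost every $\eta$, the corresponding limits are

$$V_\infty=\frac{1-F_\infty}w,\qquad Y_\infty=\frac{F_\infty'}{w\,(TF_\infty+F_\infty')}.$$

By (6), Cauchy's estimate, and $|\Omega|\le1$, the function $Y_\infty$ is bounded in $x>0$ with boundary values of modulus at most one. Hence $|Y_\infty|\le1$. Since $F_\infty'=w(hV_\infty-V_\infty')$,

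$$TY_\infty=hV_\infty-V_\infty'+O(e^{-hx}),\qquad x\ge1.$$

Let $\psi\ge0$ be a test function supported in $I_+$ or in $I_-$. Integration by parts gives $\int\psi V'(s_\eta+x)\,d\eta\to0$. Equation (20) and Fatou's lemma then yield

$$\limsup_{\omega\to\infty}\Big|\int\psi\,\big(1-\bar\kappa Y(s_\eta+x)\big)\,d\eta\Big|\le Ce^{-hx}.$$

For every limit function and every $x\ge1$, Harnack's inequality gives

$$|Y_\infty(1)-\kappa|^2\le2\operatorname{Re}\big(1-\bar\kappa Y_\infty(1)\big)\le2x\operatorname{Re}\big(1-\bar\kappa Y_\infty(x)\big).$$

Another use of Fatou's lemma shows that

$$\limsup_{\omega\to\infty}\int\psi\,|Y(s_\eta+1)-\kappa|^2\,d\eta\le Cxe^{-hx}.$$

Let $x\to\infty$ and pass to a subsequence, so that $Y(s_\eta+1)\to\kappa$ almost everywhere on $I_+\cup I_-$. The maximum principle forces $Y_\infty\equiv\kappa$. Thus $F_\infty'/F_\infty=T\kappa w/(1-\kappa w)$, and so $F_\infty=(1-\kappa w)^N$.

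Second, we show that the limits on $I_+$ and $I_-$ are incompatible. By (12),

$$\Theta(s)=e^{-T(s+\omega)}\,\frac{\overline{\chi(-2\omega-\bar s)}}{\chi(s)}$$

is analytic with $|\Theta|\le1$ in $\operatorname{Re}s>-\omega$. For almost every $\eta\in I_\pm$,

$$\Theta(s_\eta+1)\to(-1)^n\,\frac{w^N(1-\bar\kappa/w)^N}{(1-\kappa w)^N}=(-1)^n\kappa^N.$$

The functions $\eta\mapsto\Theta(s_\eta+1)$ lie in the unit ball of $H^\infty$ of the lower half-plane, which is weak-star compact. Because $N$ is odd, a weak-star limit point equals a nonzero constant on $I_+$ and its negative on $I_-$. An $H^\infty$ function that is constant on a boundary interval is constant everywhere, so this is a contradiction. ∎
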